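# Spare Variables in Transition Semantics

Claude

*Autonomous unpublished manuscript*

### Locality and Equivalence in Dynamic Dependence Logic

**Abstract.** We ask whether two expressions of Dynamic Dependence Logic can be compared by looking only at teams over the variables which they mention. They cannot, and we determine how many spare variables are needed. Over a finite model with $N\geq 2$ elements, inclusion into an expression whose dependence atoms have $k_1,\dots,k_c$ determining terms is settled by $N^{k_1}+\dots+N^{k_c}$ spare variables, and this bound is always optimal. For all models and all expressions at once, the number needed is the Löwenheim number of second-order logic.

We then study the usual semantics, with countably many variables. Over finite and countable models, equivalence of transitions defines exactly the $\Pi^1_3$ properties, whereas equivalence of Dependence Logic formulas is $\Pi^1_2$. With respect to contexts which may contain new relation symbols, the semantics is fully abstract on all models of size $\kappa$ if and only if $\kappa$ is finite or $\kappa^{\aleph_0}=\kappa$. If dependence is replaced by another downwards closed first-order atom, full abstraction on a countably infinite pure set holds if and only if that atom is definable from constancy atoms.

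## 1 Introduction

### 1.1 Dynamic Dependence Logic

Formulas of Dependence Logic [18] are evaluated on *teams*, that is, on sets of assignments. In [5], Galliani observed that its operators can be read as ways of moving from one team to another. He developed this reading into *Dynamic Dependence Logic*, whose expressions denote relations between teams, and proved that the two logics have the same expressive power as far as satisfaction is concerned.

We begin with the definitions, allowing slightly more general atoms than [5] does. We work in ZFC. All models have at least two elements, and we write $M$ both for a model and for its domain. The set $\mathtt{Var}$ of variables is countably infinite, and literals include equalities and inequalities.

**Definition 1.1 (Dependency).** An $r$-ary *dependency* is a first-order sentence $D(R)$, whose only nonlogical symbol is the $r$-ary relation symbol $R$, such that for every $M$ the family $D(M)$ of relations satisfying it contains $\emptyset$ and is downwards closed.

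The *dependence atom* $=\!(t_1,\dots,t_k,t)$ is the case in which $D$ says that $R$ is the graph of a partial function from $M^k$ to $M$. We call $k$ its *width*. Atoms of width $0$ are *constancy atoms*.

**Definition 1.2 (Syntax and Semantics).** *Transition terms*, or just *terms*, are given by
$$\tau ::= \ell \mid D\vec t \mid \exists v \mid \forall v \mid \tau\otimes\tau \mid \tau\cap\tau \mid \tau;\tau,$$
where $\ell$ is a first-order literal. Fix a set of variables which contains those of $\tau$, and let all teams have it as their domain. Then $M\models_{X\to Y}\tau$ is defined by the following rules.

- **Literals:** $\ell$ allows $X\to Y$ iff $X\subseteq Y$ and every $s\in X$ satisfies $\ell$.
- **Atoms:** $D\vec t$ allows it iff $X\subseteq Y$ and the set $X(\vec t)$ of values of $\vec t$ in $X$ belongs to $D(M)$.
- **$\exists$:** $\exists v$ allows it iff for each $s\in X$ there is an $m\in M$ with $s[m/v]\in Y$.
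- **$\forall$:** $\forall v$ allows it iff $s[m/v]\in Y$ for all $s\in X$ and $m\in M$.
- **$\otimes$:** $\tau_1\otimes\tau_2$ allows it iff $X=X^1\cup X^2$, where $\tau_i$ allows $X^i\to Y$.
- **$\cap$:** $\tau_1\cap\tau_2$ allows it iff both $\tau_1$ and $\tau_2$ do.
- **Concatenation:** $\tau_1;\tau_2$ allows it iff, for some $Z$, $\tau_1$ allows $X\to Z$ and $\tau_2$ allows $Z\to Y$.

A team $X$ *satisfies* $\tau$ if $\tau$ allows $X\to Y$ for some $Y$.

Unless we say otherwise, the only dependencies in our terms are dependence atoms. In the logic of [5], the domain of the teams is $\mathtt{Var}$. For tuples, $\exists\vec y$, $\forall\vec y$ and $\vec y=\vec v$ abbreviate the obvious concatenations.

### 1.2 Spare Variables

Satisfaction in Dependence Logic is *local*: variables which do not occur in a formula may be deleted from the team. Does anything similar hold for transitions?

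**Definition 1.3 (Inclusion and Equivalence).** Let $\vec x$ list the variables occurring in $\tau$ or $\sigma$, and let $W$ be a set of $\lambda$ further variables, which we call *spare*. Here $\lambda$ may be any cardinal. We write $\tau\leq_\lambda\sigma$ *in* $M$ if, on teams over $M$ with domain $\vec x\cup W$, every transition allowed by $\tau$ is allowed by $\sigma$. We write $\tau\leq_\infty\sigma$ if this holds for all $\lambda$. The corresponding equivalences are $\equiv_\lambda$ and $\equiv_\infty$.

Thus $\equiv_\omega$ is equality of meaning in the semantics of [5]. Note that $\tau\leq_\lambda\sigma$ if and only if $\tau\equiv_\lambda\tau\cap\sigma$.

Spare variables do matter. On teams with domain $\{x\}$, both $\exists x$ and $\exists x;=\!(x)$ allow $X\to Y$ exactly when $X$ is empty or $Y$ is not. But if $z$ is spare and $X=Y=\{s:s(x)=s(z)\}$, only the first term allows $X\to Y$. Our question is therefore a quantitative one:

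> *How many spare variables does it take to tell two transition terms apart?*

One might expect that a term with $n$ variables needs at most $n$ spare ones, since that many can hold a copy of the input. This is what happens for linear maps on matrices, where by Choi's theorem [2] complete positivity can be tested with an auxiliary system as large as the original one. We will see that the answer here is very different. Already for three variables and one atom $=\!(x,y)$, it can take one spare variable for each element of a finite model.

The question is tied to that of when one term can replace another.

**Definition 1.4 (Contextual Equivalence).** A *context* $C$ is a term with one hole. Terms $\tau$ and $\sigma$ are *contextually equivalent* in $M$ if, for every expansion of $M$ by new relations and every context $C$ in the expanded signature, the same teams satisfy $C[\tau]$ and $C[\sigma]$. The semantics is *fully abstract* on $M$ if contextual equivalence coincides with $\equiv_\omega$ there.

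In Section 2 we describe what a term does in the presence of spare variables. In Section 3 we answer our question, first for a given model (Theorem 3.4) and then for all models at once (Theorem 3.7). In Section 4 we determine the expressive power of equivalence (Theorem 4.1) and the extent of full abstraction (Theorems 4.3 and 4.4).

### 1.3 Related Work

The closest earlier observation is in Sections 2.6 and 3 of [6]. Galliani shows there that the pre- and postconditions of games do not determine those of their parallel composition, or of the result of hiding a variable. Neither operation belongs to Dynamic Dependence Logic. To our knowledge, the number of variables needed to compare terms of this logic has not been studied.

Failures of locality are known for IF Logic [1] and for Inclusion Logic under strict semantics [7]. They concern satisfaction, which remains local in our setting. Engström [4] studies a different strengthening of consequence in team semantics, namely preservation under all substitutions for predicates.

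Several of our tools are borrowed. The translation of Section 2.1 combines weakest preconditions [3] with the usual translation of Dependence Logic into $\Sigma^1_1$. Its converse adapts the treatment of Skolem functions in [18] and [14]. The invariant which governs our bounds is, on finite models, the *upper dimension* of [9, 10], where it is used for succinctness and definability results. Other debts are indicated where they occur.

## 2 Plans and Slices

The results of this section hold for terms with arbitrary dependencies.

### 2.1 From Terms to First-Order Formulas

A term never changes a spare variable. The values of the spare variables therefore cut a team into parts which communicate only through the dependency atoms.

**Definition 2.1 (Slices and Plans).** Let $\vec x=x_1\dots x_n$ include the variables of $\tau$, and let $X$ be a team with domain $\vec x\cup W$, where $W$ is disjoint from $\vec x$. For $z\in M^W$, the *slice* of $X$ at $z$ is
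$$X_z=\{s(\vec x):s\in X,\ s{\restriction}W=z\}\subseteq M^n.$$
When we discuss a transition $X\to Y$, we call $z$ *active* if $X_z\neq\emptyset$. We write $X_z(\vec y)$ for the projection of $X_z$ to a subtuple $\vec y$ of $\vec x$.

Let $D_1\vec t_1,\dots,D_c\vec t_c$ be the occurrences of dependency atoms in $\tau$. A *plan* for $\tau$ is a tuple $p=(R_1,\dots,R_c)$ with $R_i\in D_i(M)$.

Let $B$ be a new $n$-ary relation symbol. We define a first-order formula $\tau^*(\vec x,R_1,\dots,R_c,B)$ by
$$\ell^*=\ell\wedge B\vec x,\qquad (D_i\vec t_i)^*=R_i\vec t_i\wedge B\vec x,\qquad(\exists v)^*=\exists v\,B\vec x,\qquad(\forall v)^*=\forall v\,B\vec x,$$
$$(\tau_1\otimes\tau_2)^*=\tau_1^*\vee\tau_2^*,\qquad(\tau_1\cap\tau_2)^*=\tau_1^*\wedge\tau_2^*,$$
and by letting $(\tau_1;\tau_2)^*$ be the result of replacing every $B\vec x$ in $\tau_1^*$ with $\tau_2^*$.

For a plan $p$ and a set $B\subseteq M^n$, let $\tau^p(B)$ be the set of tuples which satisfy $\tau^*$. By induction, $\tau^p(B)$ is monotone in $B$ and in each component of $p$, and $\tau^p(\emptyset)=\emptyset$.

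**Theorem 2.2 (Slicing).** $M\models_{X\to Y}\tau$ *if and only if there is a plan $p$ such that* $X_z\subseteq\tau^p(Y_z)$ *for all* $z\in M^W$.

*Proof.* We use induction on $\tau$. The cases of literals and quantifiers restate the semantic rules. For an atom, downwards closure gives that $X(\vec t)\in D(M)$ if and only if $X(\vec t)\subseteq R$ for some $R\in D(M)$.

A plan for a compound term is a pair $p=(p_1,p_2)$ of plans for its two components.

1. For $\tau_1\cap\tau_2$, the claim follows at once from the induction hypothesis.
2. For $\tau_1\otimes\tau_2$, we have $\tau^p(B)=\tau_1^{p_1}(B)\cup\tau_2^{p_2}(B)$. This gives the implication from left to right. For the converse, split $X$ into the teams $X^i=\{s\in X:s(\vec x)\in\tau_i^{p_i}(Y_{s\restriction W})\}$.
3. For $\tau_1;\tau_2$, we have $\tau^p(B)=\tau_1^{p_1}(\tau_2^{p_2}(B))$. The implication from left to right follows by monotonicity. For the converse, use the intermediate team $Z$ with $Z_z=\tau_2^{p_2}(Y_z)$. $\Box$

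For a fixed plan, the pairs $(\vec a,B)$ with $\vec a\in\tau^p(B)$ form a monotone forcing relation, of the kind used in Game Logic [16]. So the agent first selects a game of perfect information, knowing nothing about the state, and must then win it on every slice. Each slice may set her a different goal.

**Corollary 2.3.**

1. *If $|M|^\lambda\leq|M|^{\lambda'}$ and $\tau\leq_{\lambda'}\sigma$ in $M$, then $\tau\leq_\lambda\sigma$ in $M$.*
2. *Two terms are contextually equivalent in $M$ if and only if they are related by $\equiv_k$ in $M$ for every finite $k$.*

*Proof.* By Theorem 2.2, a counterexample to an inclusion remains one if we rename its slices and add inactive ones. This proves the first claim.

For the second, Theorem 2.2 shows that $X$ satisfies a term $\rho$ with variables in $\vec y$ if and only if $X(\vec y)\subseteq\rho^p(M^{|\vec y|})$ for some plan $p$. So we may evaluate satisfaction on the restriction of $X$ to $\vec y$.

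Suppose that $\tau\equiv_k\sigma$ for all finite $k$, and let $\vec y$ list the variables of $C$, $\tau$ and $\sigma$. On teams with domain $\vec y$, the terms $\tau$ and $\sigma$ allow the same transitions. By compositionality, so do $C[\tau]$ and $C[\sigma]$.

Conversely, suppose that just one of the terms allows $X\to Y$, where these teams have finite domain $\vec y$. Interpret a new symbol $Q$ as $Y(\vec y)$. Then $X$ satisfies $\rho;Q\vec y$ if and only if $\rho$ allows $X\to Y$. Hence the context $[\,\cdot\,];Q\vec y$ distinguishes the two terms. $\Box$

### 2.2 From First-Order Formulas to Terms

Theorem 2.2 has a converse, provided that we allow some scratch variables whose initial and final values are ignored.

**Theorem 2.4.** *Let $\vec y$ be a nonempty tuple of distinct variables. Let $\theta(\vec y,\vec f,B)$ be a first-order formula in which the $|\vec y|$-ary symbol $B$ occurs only positively, where $\vec f$ is a tuple of function or relation variables. For every sufficiently long tuple $\vec u$ of further variables, one can compute a term $[\exists\vec f\theta]$, with variables exactly $\vec y\vec u$, which has the following property.*

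*For any set of spare variables, the term allows $X\to Y$ if and only if there is an interpretation of $\vec f$ such that, for all $z$ and all $\vec a\in X_z(\vec y)$,*
$$Y_z\neq\emptyset\quad\text{and}\quad M\models\theta(\vec a,\vec f,Y_z(\vec y)).$$
*The only dependency atoms of this term are dependence atoms, and if $\vec f$ is empty it has none.*

*Proof.* A relation variable can be replaced by an equation $f(\vec v)=f'(\vec v)$, so we may assume that $\vec f$ consists of function variables. Write $\theta$ as $Q_1v_1\dots Q_mv_m\theta_0$, where $\theta_0$ is quantifier-free and in negation normal form, and the $v_i$ are not in $\vec y$. By introducing further quantifiers, we arrange that $B$ and the symbols of $\vec f$ are applied only to variables $v_i$. This keeps $B$ positive.

Let $g_1(\vec v_1),\dots,g_q(\vec v_q)$ list the occurrences of symbols of $\vec f$ in $\theta_0$. Take new variables $\vec w_j$ and $e_j$, with $|\vec w_j|=|\vec v_j|$. Let $\theta_1$ be obtained from $\theta_0$ by replacing the $j$-th occurrence with $e_j$, and let $\chi$ be the negation normal form of
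$$\bigwedge_{j,l\,:\,g_j=g_l}(\vec w_j=\vec w_l\to e_j=e_l)\ \wedge\ \Big(\bigwedge_j\vec w_j=\vec v_j\to\theta_1\Big).$$
For total functions $h_1,\dots,h_q$, consider the formula
$$Q_1v_1\dots Q_mv_m\,\forall\vec w\,\exists\vec e\,\Big(\bigwedge_je_j=h_j(\vec w_j)\wedge\chi\Big).\tag{1}$$
It holds if and only if $h_j=h_l$ whenever $g_j$ and $g_l$ are the same symbol, and $\theta$ holds when each $g_j$ is interpreted as $h_j$.

We turn $\chi$ into a term $\hat\chi$ as follows. A literal $\ell$ not containing $B$ becomes $\ell;\exists\vec y$. An atom $B\vec v$ becomes $\exists\vec y;\vec y=\vec v$. The connectives $\vee$ and $\wedge$ become $\otimes$ and $\cap$. Let $\vec u$ contain all the $v_i$, $\vec w_j$ and $e_j$, and define $[\exists\vec f\theta]$ to be
$$Q_1v_1;\dots;Q_mv_m;\forall\vec w;\exists\vec e;\,=\!(\vec w_1,e_1);\dots;=\!(\vec w_q,e_q);\,\hat\chi;\exists\vec u.$$

We now apply Theorem 2.2. If $Y_z$ is empty, so is its precondition. Otherwise, induction on $\chi$ shows that the precondition of $Y_z$ under $\hat\chi;\exists\vec u$ is defined by $\chi$, with $B$ interpreted as $Y_z(\vec y)$. By monotonicity, we need only consider plans which consist of graphs of total functions $h_1,\dots,h_q$. For such a plan, the precondition under the whole term is (1), as required. $\Box$

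Whenever we compare or combine several such terms, we use the same $\vec y$ and $\vec u$ for all of them.

## 3 Counting Spare Variables

### 3.1 One Model at a Time

To refute an inclusion $\tau\leq_\lambda\sigma$, we must defeat all the plans of $\sigma$. One slice per plan is certainly enough. We will show that in the worst case nothing less will do, once redundant plans have been discarded. Theorem 3.2 and Lemma 3.3 hold for arbitrary dependencies.

**Definition 3.1 (Dimension).** The *dimension* $d(\mathcal F)$ of a downwards closed family of sets is the least cardinality of a *cofinal* subfamily, that is, of one which contains a superset of each member of $\mathcal F$. If the occurrences of dependencies in $\sigma$ are $D_1,\dots,D_c$, we put $d_M(\sigma)=\prod_i d(D_i(M))$.

If every member of $\mathcal F$ lies below a maximal one, then $d(\mathcal F)$ is the number of maximal members. In particular, a dependence atom of width $k$ has dimension $|M|^{|M|^k}$.

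**Theorem 3.2.** *Suppose that $|M|^\lambda\geq d_M(\sigma)$. Then the following are equivalent in $M$:*

1. $\tau\leq_\lambda\sigma$;
2. *for every plan $p$ of $\tau$ there is a plan $q$ of $\sigma$ such that $\tau^p(B)\subseteq\sigma^q(B)$ for all $B\subseteq M^n$;*
3. $\tau\leq_\infty\sigma$.

*Proof.* By Theorem 2.2, (2) implies (3), and (3) trivially implies (1).

Suppose that (2) fails for $p$. Choose a set $\mathcal Q$ of $d_M(\sigma)$ plans of $\sigma$ such that every plan of $\sigma$ lies componentwise below one of them. For each $q\in\mathcal Q$, choose a set $B_q$ and a tuple $\vec a_q\in\tau^p(B_q)\setminus\sigma^q(B_q)$.

There are enough slices to assign a different $z(q)\in M^W$ to each $q\in\mathcal Q$. Put $X_{z(q)}=\{\vec a_q\}$ and $Y_{z(q)}=B_q$, and leave the other slices empty. The plan $p$ shows that $\tau$ allows $X\to Y$. But any plan of $\sigma$ lies below some $q\in\mathcal Q$, and so it fails on the slice $z(q)$. Hence (1) fails. $\Box$

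For the lower bound, we use Lyndon's theorem [15]: a first-order sentence which is preserved, in all structures, under shrinking the interpretation of $R$ is equivalent to one in which $R$ occurs only negatively.

**Lemma 3.3.** *Let $\delta$ be a concatenation of literals and dependency atoms whose arguments are variables from $\vec y=y_1\dots y_r$. Let $E(M)$ be the family of all relations $X(\vec y)$ such that $X$ satisfies $\delta$ in $M$. Then there are a term $\alpha$ without dependency atoms and a term $\beta=\exists\vec y;\delta;\exists\vec u$, both in the signature of $\delta$, such that whenever $M^r\notin E(M)$,*
$$\alpha\leq_\lambda\beta\text{ in }M\iff|M|^\lambda<d(E(M)).$$

*Proof.* The family $E(M)$ is downwards closed and is defined, uniformly in $M$, by a first-order sentence. By Lyndon's theorem, there is a sentence $\theta(B)$, positive in $B$, which says that $M^r\setminus B\in E(M)$. Let $\alpha=[\theta]$.

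Given teams $X$ and $Y$, write $C_z=M^r\setminus Y_z(\vec y)$. By Theorem 2.4, $\alpha$ allows $X\to Y$ if and only if $C_z\in E(M)$ for all active $z$. Here the requirement $Y_z\neq\emptyset$ is automatic, because $M^r\notin E(M)$.

For a plan $p=(R_1,\dots,R_c)$ of $\beta$, let $A_p$ be the set of values of $\vec y$ which satisfy the literals of $\delta$ and the formulas $R_i\vec t_i$. The sets $A_p$ belong to $E(M)$ and are cofinal in it. By Theorem 2.2, therefore, $\beta$ allows $X\to Y$ if and only if some $A\in E(M)$ meets $Y_z(\vec y)$ for all active $z$. In other words, $\beta$ fails exactly when every $A\in E(M)$ is contained in $C_z$ for some active $z$.

So $\alpha$ allows $X\to Y$ and $\beta$ does not if and only if $\{C_z:z\text{ active}\}$ is a cofinal subfamily of $E(M)$. The active slices and the sets $C_z$ can be chosen freely. Hence such teams exist if and only if $d(E(M))\leq|M|^\lambda$. $\Box$

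**Theorem 3.4 (The Exact Bound).** *Fix $c\geq1$ and widths $k_1,\dots,k_c\geq0$, and for each model $M$ put*
$$\mu=|M|^{k_1}+\dots+|M|^{k_c}.$$

1. *Let the occurrences of dependence atoms in $\sigma$ have widths $k_1,\dots,k_c$, and let $|M|^\lambda\geq|M|^\mu$. Then for every $\tau$, if $\tau\leq_\lambda\sigma$ in $M$ then $\tau\leq_\infty\sigma$ in $M$.*
2. *There are terms $\alpha$ and $\beta$ in the empty signature, $\alpha$ without dependence atoms and $\beta$ with atoms of exactly these widths, such that for all $M$ and $\lambda$,*
$$\alpha\leq_\lambda\beta\text{ in }M\iff|M|^\lambda<|M|^\mu.$$

*In particular, over each finite model exactly $\mu$ spare variables are needed in the worst case.*

*Proof.* Since $d_M(\sigma)=|M|^\mu$, the first claim follows from Theorem 3.2.

For the second, apply Lemma 3.3 to the concatenation $\delta$ of $c$ atoms of the given widths, on pairwise distinct variables. A relation belongs to $E(M)$ if and only if each of its $c$ projections is a partial function. The maximal members of $E(M)$ are thus the products of $c$ graphs of total functions, and every member lies below one of them. Hence $d(E(M))=|M|^\mu$. The full relation is not in $E(M)$, because $|M|\geq2$. $\Box$

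So $c$ constancy atoms call for $c$ spare variables on every finite model. A single atom of positive width calls for a number which grows with the model.

**Example 3.5.** For $\delta$ equal to $=\!(x,y)$, the two terms can be written with three variables:
$$\alpha_1=\forall x;\forall y;\forall u;\big((y=u;\exists x;\exists y)\otimes y\neq u\otimes(\exists y;y=u)\big);\exists u,$$
$$\beta_1=\exists x;\exists y;=\!(x,y);\exists u.$$
Indeed, writing $B'$ for the projection of the goal to $xy$, the precondition under $\alpha_1$ is
$$\forall x\forall y\forall u\,\big((y=u\wedge\exists x\exists y\,B'xy)\vee(y\neq u\wedge B'xy)\vee B'xu\big).$$
This says that the complement of $B'$ is a partial function. The proof of Lemma 3.3 gives
$$\alpha_1\leq_\lambda\beta_1\text{ in }M\iff|M|^\lambda<|M|^{|M|}.\tag{2}$$
To win $\beta_1$, the agent must find one function which escapes the partial functions forbidden by all the slices. She can do so unless every total function is forbidden by some slice.

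Below, we lengthen the final $\exists u$ of both terms to $\exists\vec u$ whenever more scratch variables are in use. This does not affect (2).

### 3.2 All Models at Once

For a $\Sigma^1_1$ sentence $\chi$, let $\gamma_\chi$ be the term $[\chi]$ of Theorem 2.4, with $\vec y=xy$. If $\chi$ is false in $M$, then $\gamma_\chi$ allows only the transitions with $X=\emptyset$, which every term allows. If $\chi$ is true, it allows all transitions with $Y_z\neq\emptyset$ for every active $z$, and hence all those allowed by any term in the same variables.

**Proposition 3.6.** *For every finite $k\geq1$ there are terms for which $\leq_{k-1}$ holds in all models and $\leq_k$ does not. Moreover, no computable function of two terms bounds the least finite $k$ for which $\leq_k$ fails in some model, among the pairs for which such a $k$ exists.*

*Proof.* The case $k=1$ is the example of Section 1.2. Let $\chi$ be a first-order sentence. By (2), the inclusion $\gamma_\chi\cap\alpha_1\leq_k\beta_1$ fails in some model if and only if $\chi$ has a model with at most $k$ elements. If $\chi$ says that there are exactly $k\geq2$ elements, this gives the first claim. A computable bound would decide finite satisfiability, contrary to Trakhtenbrot's theorem. $\Box$

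There is nevertheless a cardinal which suffices for all terms and models. The *Löwenheim number* $\ell_2$ of second-order logic is the least cardinal such that every satisfiable second-order sentence has a model of size at most $\ell_2$.

**Theorem 3.7.** *The following are equivalent for a cardinal $\lambda$:*

1. *for all terms $\tau$ and $\sigma$, in any signature, if $\tau\leq_\lambda\sigma$ in all models then $\tau\leq_\infty\sigma$ in all models;*
2. $\lambda\geq\ell_2$.

*Proof.* Let $\lambda\geq\ell_2$, and suppose that $\tau\leq_\infty\sigma$ fails in some model. Condition (2) of Theorem 3.2 is expressed by a second-order sentence, so it fails in a model $M$ with $|M|\leq\lambda$. As $\lambda$ is infinite, $d_M(\sigma)\leq2^\lambda\leq|M|^\lambda$. By Theorem 3.2, $\tau\leq_\lambda\sigma$ fails in $M$.

Now let $\lambda<\ell_2$. There is a satisfiable second-order sentence $\varphi$ all of whose models are infinite and larger than $\lambda$. We may assume that its signature is relational and that all its second-order variables are $r$-ary relation variables.

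We use the standard reduction of second-order logic to $\Pi^1_1$ [11]. Take a new unary symbol $P$ and a new $(r+1)$-ary symbol $H$, and write $H_a=\{\vec b:Ha\vec b\}$. Let $\chi$ say that:

- $P$ is nonempty;
- the map $a\mapsto H_a$ is a bijection from the domain onto the set of all subsets of $P^r$;
- $\varphi$ holds in $P$ when its relation variables range over the sets $H_a$.

Only surjectivity needs a second-order quantifier, and that quantifier is universal. So $\neg\chi$ is $\Sigma^1_1$. The sentence $\chi$ is satisfiable, and each of its models has size $\kappa=2^\nu$ for some infinite $\nu>\lambda$. For such a model, $\kappa^\lambda\leq\kappa<\kappa^\kappa$.

Compare $\alpha_1$ with $\beta_1\otimes\gamma_{\neg\chi}$. Where $\chi$ is false, the second term allows everything that the first does. Where $\chi$ is true, it allows the same transitions as $\beta_1$, so by (2) the inclusion $\leq_\lambda$ holds and $\leq_\kappa$ fails. Thus $\leq_\lambda$ holds in all models and $\leq_\infty$ does not. $\Box$

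## 4 What Transitions Can Tell Apart

### 4.1 The Expressive Power of Equivalence

It is argued in [5] that transitions refine Dependence Logic, even though they add nothing to its expressive power on the level of satisfaction. We can now measure this refinement.

Each Dependence Logic formula corresponds to a $\Sigma^1_1$ condition on teams [18]. Hence the equivalence of two formulas in a model is a $\Pi^1_2$ property of that model. Transitions add exactly one alternation.

**Theorem 4.1.**

1. *From two terms one can compute a $\Pi^1_3$ sentence which holds in $M$ if and only if they are related by $\equiv_\infty$ in $M$. For each finite $k$, one can likewise compute a $\Pi^1_2$ sentence for $\equiv_k$.*
2. *From a $\Pi^1_3$ sentence $\Psi$ one can compute two terms in its signature which are related by $\equiv_\infty$ in exactly the models of $\Psi$. If $\Psi$ is $\Pi^1_2$, they can be chosen so that the same holds for every $\equiv_\lambda$.*

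*Over finite or countable models, $\equiv_\infty$ coincides with $\equiv_\omega$. So equality of meaning in Dynamic Dependence Logic defines exactly the $\Pi^1_3$ properties of such models.*

*Proof.* Condition (2) of Theorem 3.2 has the form $\forall p\,\exists q\,\forall B$, followed by a first-order formula. For finite $k$, teams are relations of a fixed finite arity, and Theorem 2.2 puts $\leq_k$ in the form $\forall X\,\forall Y\,\forall p\,\exists q$. This proves the first claim. For finite or countable $M$ we have $d_M(\sigma)\leq2^{\aleph_0}=|M|^{\aleph_0}$, so Theorem 3.2 also gives the final claim.

For the second claim, write $\Psi$ as $\forall\vec Q\,\exists\vec g\,\forall\vec P\,\psi$. We may assume that $\psi$ is first-order and in negation normal form, that $\vec Q$ is nonempty, and that $\vec Q$ and $\vec P$ are relation variables of a single arity $r\geq1$. Let $m$ be the total number of variables in $\vec Q\vec P$.

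We pack $2m$ relations into one. For $1\leq i\leq2m$, let $\pi_i(t_0,\dots,t_{2m})$ say that $t_i\neq t_0$ and that all the other $t_j$ equal $t_0$. These formulas are satisfiable and mutually exclusive. For a symbol $B$ of arity $2m+1+r$, put
$$B_i\vec v:=\exists\vec t\,(\pi_i(\vec t)\wedge B\vec t\vec v).$$
Each $B_i$ is positive in $B$, and every sequence of $2m$ relations of arity $r$ arises from some $B$. We rename the $B_i$ as $T^+$ and $T^-$, with one such pair for each variable $T$ in $\vec Q\vec P$.

Say that $B$ *covers* an interpretation of $\vec Q\vec P$ if $T\subseteq T^+$ and $M^r\setminus T\subseteq T^-$ for every $T$. Say that it *codes* the interpretation if all these inclusions are equalities. Let $\theta_1(\vec Q,B)$ be
$$\bigwedge_{Q\in\vec Q}\forall\vec v\,\big((Q\vec v\to Q^+\vec v)\wedge(\neg Q\vec v\to Q^-\vec v)\big)\ \wedge\ \bigwedge_{P\in\vec P}\forall\vec v\,(P^+\vec v\vee P^-\vec v).$$
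This holds if and only if $B$ covers $(\vec Q,\vec P)$ for some $\vec P$, and it implies that $B$ is nonempty.

Let $\theta_2(\vec g,B)$ be obtained from $\psi$ by replacing the positive literals of each $T$ with $T^+$ and its negative literals with $T^-$. If $B$ covers $(\vec Q,\vec P)$, then $\psi(\vec Q,\vec g,\vec P)$ implies $\theta_2(\vec g,B)$. If $B$ codes $(\vec Q,\vec P)$, the two are equivalent.

Both $\theta_1$ and $\theta_2$ are positive in $B$, so we can put $\tau=[\exists\vec Q\,\theta_1]$ and $\sigma=[\exists\vec g\,\theta_2]$.

Suppose that $M\models\Psi$, and that $\tau$ allows $X\to Y$ with witness $\vec Q$. Choose $\vec g$ such that $\forall\vec P\,\psi$ holds. For each active $z$, the set $Y_z(\vec y)$ covers $(\vec Q,\vec P)$ for some $\vec P$, and so it satisfies $\theta_2$ with this $\vec g$. Hence $\sigma$ allows $X\to Y$, and $\tau\leq_\infty\sigma$.

Suppose instead that $\Psi$ fails in $M$, and let $\vec Q$ be a counterexample. With enough spare variables, we can take one active slice $z$ for each interpretation of $\vec P$, and let $Y_z(\vec y)$ code $(\vec Q,\vec P)$. Then $\tau$ allows $X\to Y$. A witness $\vec g$ for $\sigma$ would satisfy $\forall\vec P\,\psi$, so $\sigma$ does not allow it. If $\Psi$ is $\Pi^1_2$, then $\vec P$ is empty and a single slice is enough.

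The required terms are $\tau$ and $\tau\cap\sigma$. $\Box$

**Corollary 4.2.**

1. *For two fixed terms, deciding whether they are equivalent ($\equiv_\omega$) in a given finite model is in $\Pi^p_3$. For some pair it is $\Pi^p_3$-complete.*
2. *Over $(\mathbb N,+,\times)$, the set of pairs related by $\equiv_\omega$ is $\Pi^1_3$-complete, while the set of contextually equivalent pairs is $\Pi^1_2$-complete.*
3. *There are two terms which are related by $\equiv_\omega$ over $(\mathbb N,+,\times)$ if and only if every real is constructible.*

*Proof.* The first claim follows because $\Pi^1_3$ captures $\Pi^p_3$ on finite structures [17]. For the second, the true $\Pi^1_j$ sentences of arithmetic form a $\Pi^1_j$-complete set, and on an infinite model contextual equivalence is $\equiv_1$ by Corollary 2.3. For the third, "every real is constructible" is a $\Pi^1_3$ statement [13, Ch. 25]. $\Box$

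In particular, over arithmetic there is no computable reduction of the equivalence of transitions to the equivalence of Dependence Logic formulas.

### 4.2 Full Abstraction

A context contains only finitely many variables, whereas a team in [5] has infinitely many. By Corollary 2.3, terms related by $\equiv_\omega$ are always contextually equivalent. The converse turns out to be a matter of cardinal arithmetic.

**Theorem 4.3.**

1. *Let $\kappa\geq2$. The semantics is fully abstract on all models of size $\kappa$, in all signatures, if and only if $\kappa$ is finite or $\kappa^{\aleph_0}=\kappa$.*
2. *There are two terms in the empty signature which are contextually equivalent in every model, but which fail to be related by $\equiv_\omega$ in exactly the models whose size $\kappa$ is infinite and satisfies $\kappa^{\aleph_0}=2^\kappa$.*

*Proof.* If $\kappa$ is finite, Theorem 3.2 shows that for any two terms some finite $k$ makes $\equiv_k$ imply $\equiv_\infty$. If $\kappa^{\aleph_0}=\kappa$, then $\equiv_1$ implies $\equiv_\omega$ by Corollary 2.3. In both cases full abstraction follows.

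Now let $\kappa$ be infinite with $\kappa<\kappa^{\aleph_0}$. Take a model of size $\kappa$ in which a unary predicate $P$ is countably infinite, and apply Lemma 3.3 to $\delta=Px;=\!(x,y)$. Then $E(M)$ consists of the partial functions from $P$ to $M$, so its dimension is $\kappa^{\aleph_0}$. Hence $\alpha\leq_k\beta$ for all finite $k$, but not $\alpha\leq_\omega\beta$. The terms $\alpha$ and $\alpha\cap\beta$ refute full abstraction.

For the second claim, let $\chi$ say that some unary function is injective and not surjective. Consider $\gamma_\chi\cap\alpha_1$ and $\gamma_\chi\cap\alpha_1\cap\beta_1$. In finite models, both allow only the transitions with $X=\emptyset$. In a model of infinite size $\kappa$, by (2), they are related by $\equiv_\lambda$ if and only if $\kappa^\lambda<2^\kappa$. This holds for every finite $\lambda$, and it fails for $\lambda=\omega$ exactly when $\kappa^{\aleph_0}=2^\kappa$. $\Box$

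These two terms thus have different meanings over every countably infinite model, although no context ever separates them. Over models of size $\aleph_1$, they have the same meaning if and only if $2^{\aleph_0}<2^{\aleph_1}$.

### 4.3 Other Dependencies

Could a different choice of atom avoid these phenomena? Constancy atoms do, and we now show that essentially nothing else does. Let $\mathrm{DDL}(D)$ be the set of terms whose only dependency is $D$.

**Theorem 4.4.** *The following are equivalent for every $r$-ary dependency $D$ in the sense of Definition 1.1.*

1. *There is a first-order formula $\eta(\vec y,\vec w)$ of pure equality such that, in all models,*
$$D(R)\leftrightarrow\exists\vec w\,\forall\vec y\,(R\vec y\to\eta(\vec y,\vec w)).$$
2. *For each $\sigma\in\mathrm{DDL}(D)$ there is a finite $k$ such that, for all $\tau\in\mathrm{DDL}(D)$ and all $M$, if $\tau\leq_k\sigma$ in $M$ then $\tau\leq_\infty\sigma$ in $M$.*
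3. *The semantics of $\mathrm{DDL}(D)$ is fully abstract on the countably infinite model of the empty signature.*

*Proof.* Assume (1). The relations $\eta(M,\vec a)$ defined by $\eta$ with parameters $\vec a$ belong to $D(M)$ and are cofinal in it. So $d(D(M))\leq|M|^{|\vec w|}$. If $\sigma$ has $c$ occurrences of $D$, Theorem 3.2 gives (2) with $k=c|\vec w|$. By Corollary 2.3, (2) implies (3).

Assume (3), and let $M$ be countably infinite. We first show that $d(D(M))\leq\aleph_0$. If $M^r\in D(M)$, the dimension is $1$. Otherwise, apply Lemma 3.3 to $\delta=D\vec y$. The dimension is at most $2^{\aleph_0}$. If it were uncountable, $\alpha$ and $\alpha\cap\beta$ would be related by every $\equiv_k$ with $k$ finite, but not by $\equiv_\omega$. This contradicts (3).

So let $A_0,A_1,\dots$ be cofinal in $D(M)$, and fix $R\in D(M)$. We use a Baire category argument of the kind familiar from the Kueker–Reyes theorem [12, Ch. 4]. Let $G$ be the Polish group of all permutations of $M$, with the topology of pointwise convergence. The sets
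$$F_i=\{g\in G:g(R)\subseteq A_i\}$$
are closed. They cover $G$, because $D(M)$ is invariant under permutations. Hence some $F_i$ contains a basic open set $g_0G_{\vec a}$, where $G_{\vec a}$ is the pointwise stabilizer of a finite tuple $\vec a$. Put
$$R'=\bigcup_{h\in G_{\vec a}}h(R).$$
Then $R\subseteq R'\subseteq g_0^{-1}(A_i)$, and so $R'\in D(M)$.

The relation $R'$ is a union of orbits of $G_{\vec a}$ on $M^r$. There are finitely many such orbits, each defined by equalities and inequalities with parameters $\vec a$. Thus
$$R\subseteq\eta(M,\vec a)\in D(M)$$
for some formula $\eta$ of pure equality. The same conclusion holds trivially for finite $M$, where every relation is definable with parameters.

Call a formula $\eta(\vec y,\vec w)$ of pure equality *safe* if, in every model, every relation which it defines with parameters satisfies $D$. We may take the formulas just obtained to be safe. Indeed, we can conjoin to $\eta$ the first-order statement that $\{\vec y:\eta(\vec y,\vec w)\}$ satisfies $D$, and $\emptyset$ always satisfies $D$.

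Consider the theory which says that there are at least two elements, that $D(R)$ holds, and that $\neg\exists\vec w\,\forall\vec y\,(R\vec y\to\eta)$ for each safe $\eta$. We have shown that it has no finite or countable model, so it is inconsistent. By compactness there are safe formulas $\eta_1,\dots,\eta_m$ such that
$$D(R)\to\bigvee_{i=1}^m\exists\vec w_i\,\forall\vec y\,(R\vec y\to\eta_i)$$
holds in all models.

Finally, let $\eta=\bigvee_i(\pi_i(\vec t)\wedge\eta_i)$, where $\vec t$ are new parameters and the $\pi_i$ are mutually exclusive, satisfiable equality patterns as in the proof of Theorem 4.1. Then $\eta$ is safe, and it satisfies the implication from left to right in (1). The other implication follows by downwards closure. $\Box$

Condition (1) says that $D\vec y$ is equivalent to the Dependence Logic formula $\exists\vec w\,(\bigwedge_j=\!(w_j)\wedge\eta)$. Definability from constancy atoms also appears in [8], which shows that nontrivial, relativizable, downwards closed dependencies are so definable whenever they leave the expressive power of first-order sentences unchanged. Theorem 4.4 reaches the same class from a different property, and makes no assumption about relativization.

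## 5 Further Work

The final section of [5] asks for an axiomatization of the algebras of transitions between teams. Our results show that, if the atoms and quantifiers of the logic are among the operations, the answer must depend on the number of variables available. The valid equations between terms change at every finite stage, change again at $\omega$, and stabilize only at the Löwenheim number of second-order logic. Contextual equivalence may be the more natural relation to study, and a calculus for it would have to restrict the addition of spare variables.

Two further questions remain. Example 3.5 uses three variables, and we have not determined the exact bounds for terms with only one or two. Also, our arguments depend throughout on downwards closure. It would be interesting to know what takes the place of plans, and of their dimension, for inclusion and independence atoms.
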